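\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PR}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}

\title{On the Exponential Cost of Excluding Irrelevant Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Helmbold and Long showed that a vote over mostly irrelevant variables can be accurate when every algorithm using mostly relevant variables fails. In their example, a logarithmic factor more data closes the gap. We ask how large the gap can be without their conditional independence assumption. We call a variable irrelevant only if it is independent of the label given \emph{every} set of other variables. Our main result is that the gap becomes exponential once the relevant variables may abstain from the vote. On our sources the majority vote of all the variables has error tending to $0$. Yet leaving out even one of the irrelevant voters costs constant error, unless the algorithm has exponentially many examples. This holds even if it is told which variables are irrelevant. Conversely, if the $N$ variables take at most $q$ values and at most $t$ relevant ones are not boolean, then $O(N^3q^t\ln q)$ examples suffice to remove all irrelevant variables from any classifier. The factor $q^t$ is optimal for large $q$. For boolean variables the cost in examples is thus polynomial, but we show that the cost in time is superpolynomial unless noisy parities can be learned efficiently.
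\end{abstract}

\noindent\textbf{Keywords:} Feature Selection, Sample Complexity, Learning Theory

\section{Introduction}

A variable that says nothing about the class label looks safe to discard. \citet{HL12} showed that trying to discard such variables can ruin a classifier. In the sources behind their lower bound, $K$ of $N$ boolean variables agree with the label with probability $1/2+\gamma$, the others are fair coins, and all are conditionally independent given the label. An algorithm is \emph{$\lambda$-exclusive} if, in expectation, at least a fraction $\lambda$ of the variables in its hypothesis are relevant. For suitable $K$ and $N$, and $\Theta(1/\gamma^2)$ examples, they proved that an inclusive vote has error $o(1)$ while every $\lambda$-exclusive algorithm has error at least $\lambda/4-o(1)$.

The only obstacle in that model is telling the two kinds of variables apart, and $O(\ln(N)/\gamma^2)$ examples remove it. This number is $O(K\ln N)$ whenever accurate prediction is possible at all. Helmbold and Long propose relaxing conditional independence as a direction for further work. We study how much stronger their separation can then become.

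With dependent variables, irrelevance must be defined with care. If it only meant having no edge over random guessing, then both inputs of an exclusive-or would be irrelevant, and a separation would be trivial. We use the strict definition of \citet{JKP94}: a variable is irrelevant if it is independent of the label given any set of other variables. Such a variable never changes the posterior probability of the label, whatever else is known. On the sources of Helmbold and Long this agrees with their definition.

Here is a simple source on which such a variable is nevertheless useful. Let $U$ be a random vector in $\{-1,0,1\}^K$ with exactly $K/2$ nonzero entries. An unknown table assigns a sign $Z$ to each possible set of nonzero positions. The label is $Z$ times the product of the nonzero entries. An observer who sees all the nonzero entries can in principle look up $Z$. To an observer who misses one, the label is a fair coin, with or without $Z$. So $Z$ is irrelevant. However, predicting with $Z$ takes no training, while predicting without it means learning a table with about $2^K/\sqrt K$ entries.

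Our main construction obtains this effect for the classifier that Helmbold and Long study, the majority vote. There are $K$ voters that may abstain and $N-K$ irrelevant boolean voters, where $N$ can be arbitrarily large. The unweighted vote of all $N$ has error at most $\epsilon$. Every $\lambda$-exclusive algorithm with $m$ examples has, on some such source, expected error at least
\begin{equation}\label{e:intro.lower}
\frac{\lambda}{2}-\epsilon-m\,2^{-\epsilon^2K/88}-o(1)
\end{equation}
as $\epsilon^2K$ and $N/K$ grow (Section~\ref{s:lower}). The constant $\lambda/2$ is the best possible. Unlimited data does not rescue small models either: an accurate classifier that omits one of the irrelevant voters needs an exponentially long description.

We also prove a limit on all separations of this kind. Suppose that each variable takes at most $q$ values and that at most $t$ relevant variables take more than two. Theorem~\ref{t:upper} shows that
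\begin{equation}\label{e:intro.upper}
O\left(\frac{N^3\,q^{t}\ln q}{\alpha^2}\right)
\end{equation}
examples suffice, with constant confidence, to remove every irrelevant variable from any classifier while raising its error by at most $\alpha$. So the cost of exclusion is polynomial for two-valued variables and exponential for three-valued ones. Up to polynomial factors, the worst-case cost lies between $2^t$ and $3^t$ when $q=3$ (Theorem~\ref{t:product}). It is $q^t$ when $q$ is large compared with $t^2$ (Theorem~\ref{t:large}).

For boolean variables, a large gap remains in running time. Under the standard assumption that noisy parities are hard to learn, efficient exclusive algorithms fail even when each variable conditionally depends on only one other (Theorem~\ref{t:lpn}).

\paragraph{Relationship to Previous Work}
The closest result is the lower bound of \citet{HL12}. In related Gaussian models, \citet{DJ09} found that the best threshold classifiers can have false discovery rates near $1$, and \citet{IPT09} located the boundary of successful classification. In all of these models the difficulty disappears when the relevant variables are known. \citet{BHK26} give tight bounds, exponential in the number of relevant variables, for finding the variables of a junta. There prediction is also exponentially costly. We know of no earlier superpolynomial gap between the sample sizes of inclusive and exclusive algorithms for strictly irrelevant variables over a bounded alphabet.

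\citet{KJ97} observed that an irrelevant variable can help a restricted model, as a constant input helps a perceptron with no threshold. It is also familiar that data carrying no information in Shannon's sense, such as a decryption key, can help a computationally limited observer \citep[compare][]{XZSSE20}. Our sample-size bounds restrict neither the model nor the computation.

\citet{GH93} proved that, for strictly positive boolean distributions, mutual irrelevance implies a splitting into independent parts. They noted that this fails with a four-valued variable, although in their example that variable simply displays the label. Their theorem is the starting point of our upper bound. Our voting sources use the known fact that a majority can distinguish distributions that agree on all small sets of coordinates \citep{Pat92,BIVW16}. We combine this with set systems having small intersections, as in \citet{NW94}, so that any view large enough to bear on the label already determines the sum of the irrelevant votes.

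Section~\ref{s:tools} collects some tools, and Section~\ref{s:model} constructs the voting sources. Section~\ref{s:learning} proves the upper bound and Section~\ref{s:lower} the lower bound. Section~\ref{s:variations} treats local dependence, large alphabets and limited computation.

\section{Tools}\label{s:tools}

We write $[n]=\{1,\ldots,n\}$, and $x_B$ for the coordinates of $x$ in $B$. The Hoeffding bound says that the average of $\ell$ independent $[0,1]$-valued random variables exceeds its mean by $\eta$ with probability at most $e^{-2\eta^2\ell}$, and likewise for falling short. The next three facts are proved in the appendices. We have not tried to optimize their constants.

\begin{fact}\label{f:moments}
Let $k\ge2$ be even and $\Lambda\ge3$ be odd. There is a random variable $D$ taking odd integer values such that $|D|<k\Lambda$, $\PR{D=1}\ge1-2/\Lambda$, and $\E\,p(D)=\E\,p(-D)$ for every polynomial $p$ of degree at most $k$.
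\end{fact}

\begin{fact}\label{f:design}
For positive integers $k$ and $\Lambda$, there are $2^k$ subsets of $[22k\Lambda^2]$, each of size $2k\Lambda$, such that any two share at most $k$ elements.
\end{fact}

\begin{fact}\label{f:split}
Let $V,V',W_1,\ldots,W_n$ be boolean random variables. If $V$ and $V'$ are independent given $W_B$ for every $B\subseteq[n]$, then there is an $A\subseteq[n]$ such that $(V,W_A)$ is independent of $(V',W_{[n]\setminus A})$.
\end{fact}

\citet{GH93} proved Fact~\ref{f:split} for strictly positive distributions and conjectured that positivity is not needed. We use it only as a tool, and include a proof because we must allow zero probabilities.

\section{The accuracy of votes that rely on irrelevant variables}\label{s:model}

A \emph{source} is a joint distribution of variables $X=(X_1,\ldots,X_N)$, each with a known finite range, and a label $Y\in\{-1,1\}$. A variable is \emph{boolean} if its range has at most two elements. The error of a classifier $f$ is $\err(f)=\PR{f(X)\ne Y}$.

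\begin{definition}[\citealp{JKP94}]
Variable $X_i$ is \emph{irrelevant} if it is independent of $Y$ given $X_B$ for every $B\subseteq[N]\setminus\{i\}$. Otherwise it is \emph{relevant}.
\end{definition}

\begin{definition}[after \citealp{HL12}]
A classifier \emph{includes} a variable if changing that variable alone changes its output on some input, and \emph{omits} it otherwise. An algorithm is \emph{$\lambda$-exclusive} on a source if the expected fraction of relevant variables, among those its hypothesis includes, is at least $\lambda$.
\end{definition}

For a constant hypothesis we count this fraction as $1$. We require exclusiveness only for the sources and sample size under discussion, and algorithms may be randomized. These conventions make our lower bounds stronger.

Write $U=(X_1,\ldots,X_K)$ and $Z=(X_{K+1},\ldots,X_N)$. A \emph{keyed family} of sources has two ingredients.
\begin{itemize}
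\item The first is a collection of $s$-element subsets of $[K]$, called \emph{patterns}. They are divided into $d$ classes of equal size, called \emph{colors}. Patterns of different colors share at most $k$ elements.
\item The second is a finite set of \emph{keys}. Each key $v$ has a distribution $\mu_v$ on $\{-1,1\}^{N-K}$. It also has two distributions $\sigma_{v,1}$ and $\sigma_{v,-1}$ on $\{-1,1\}^s$, which have the same marginal on every set of at most $k$ coordinates.
\end{itemize}
The family has one source for each \emph{table} $h$ mapping colors to keys. To generate an example, draw a uniform label $Y$ and an independent uniform pattern $A$, and let $C$ be the color of $A$. Then independently draw $Z\sim\mu_{h(C)}$ and $U_A\sim\sigma_{h(C),Y}$. Set the other entries of $U$ to $0$.

\begin{lemma}\label{l:irrelevant}
In every source of a keyed family, all the variables in $Z$ are irrelevant.
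\end{lemma}
\begin{proof}
We show that $\PR{Y=1\mid U_B,Z}$ is a function of $U_B$ for every $B\subseteq[K]$. Averaging then gives $\PR{Y=1\mid U_B,Z_J}=\PR{Y=1\mid U_B}$ for every $J$, which implies the lemma.

Fix a possible value $x$ of $U_B$. If $x$ has more than $k$ nonzero entries, then it determines the color. Given the color, $Z$ is independent of $(U,Y)$, so $Z$ does not affect the posterior.

If $x$ has at most $k$ nonzero entries, then $\PR{U_B=x\mid A=a,Y=y}$ does not depend on $y$, for any pattern $a$. Summing over $a$, neither does $\PR{U_B=x,Z=z,Y=y}$. So the posterior is $1/2$ for every possible $z$.
\end{proof}

We now define the \emph{voting sources}. Let $k\ge2$ be even and $\Lambda\ge3$ be odd, and put
\begin{equation}\label{e:params}
\epsilon=2/\Lambda,\qquad L=k\Lambda,\qquad s=2L,\qquad K=22k\Lambda^2,\qquad d=2^k=2^{\epsilon^2K/88}.
\end{equation}
Let $N>K$ be odd, so that $N-K$ is odd.
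\begin{itemize}
\item The patterns are the sets of Fact~\ref{f:design}, each with its own color.
\item The keys are the odd integers $v$ with $|v|\le\min\{L,N-K\}$. The distribution $\mu_v$ is uniform on the sign vectors with sum $v$.
\item To sample $\sigma_{v,y}$, draw $D$ as in Fact~\ref{f:moments}, and then draw a uniform vector in $\{-1,1\}^s$ with sum $yD-v$.
\end{itemize}
The last step is possible because $s$ and $yD-v$ are even and $|yD-v|\le s$.

\begin{theorem}\label{t:vote}
On every voting source, the last $N-K$ variables are irrelevant, and the majority vote $\sign(X_1+\cdots+X_N)$ has error at most $\epsilon$.
\end{theorem}
\begin{proof}
Consider a uniform vector in $\{-1,1\}^s$ with exactly $w$ positive entries. The probability that $i$ given entries are positive and $j$ other given entries are negative is
\[
\frac{w(w-1)\cdots(w-i+1)\cdot(s-w)(s-w-1)\cdots(s-w-j+1)}{s(s-1)\cdots(s-i-j+1)}.
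\]
This is a polynomial of degree $i+j$ in $w$. Under $\sigma_{v,y}$ we have $w=(s+yD-v)/2$. By Fact~\ref{f:moments}, the expectation of the polynomial does not depend on $y$ when $i+j\le k$. So the voting sources form a keyed family, and Lemma~\ref{l:irrelevant} applies.

The sum of all the variables is $(YD-h(C))+h(C)=YD$. Hence the vote is correct whenever $D=1$.
\end{proof}

A classifier that knows the table does not need $Z$, since it can read the color from $U$ and add $h(C)$ itself. Section~\ref{s:lower} shows that there is essentially no other way to do without $Z$.

\section{Learning without irrelevant variables}\label{s:learning}

This section bounds the cost of exclusion for all sources. The classifier $f$ below is arbitrary. In particular, it may be the output of an inclusive algorithm run on a separate sample.

\begin{theorem}\label{t:upper}
Suppose that every variable takes at most $q\ge2$ values and that at most $t$ relevant variables are not boolean. There is an algorithm that takes $t$, a classifier $f$, numbers $\alpha,\delta\in(0,1)$, and
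\[
m\ge\frac{2(N+1)^2}{\alpha^2}\left(2Nq^t\ln(q+1)+\ln\frac2\delta\right)
\]
examples. With probability at least $1-\delta$, it outputs a classifier that includes no irrelevant variable and has error at most $\err(f)+\alpha$.
\end{theorem}

The proof rests on two lemmas. The first says that, once the non-boolean relevant variables are fixed, the irrelevant variables lie in a part of the source that is independent of everything else.

\begin{lemma}\label{l:structure}
Let $I$ be any set of irrelevant variables of a source, and let $T$ be the set of non-boolean variables outside $I$. For each value $\tau$ of $X_T$ with positive probability, there is a set $J_\tau\supseteq I$, disjoint from $T$, with the following property. Given $X_T=\tau$, the vector $X_{J_\tau}$ is independent of the pair consisting of $Y$ and all the other variables.
\end{lemma}
\begin{proof}
Condition throughout on $X_T=\tau$. Let $G$ be the set of variables outside $I\cup T$; they are all boolean. Applying the definition of irrelevance to the members of $I$ one at a time gives
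\[
\PR{Y=1\mid X_B,X_I}=\PR{Y=1\mid X_B}\qquad\text{for all }B\subseteq G.
\]
Let $A$ be a minimal subset of $G$ such that $(Y,X_A)$ is independent of $X_{G\setminus A}$. One exists because $G$ itself qualifies. Put $J=I\cup(G\setminus A)$. For $B\subseteq A$,
\[
\PR{Y=1\mid X_B,X_J}=\PR{Y=1\mid X_B,X_{G\setminus A}}=\PR{Y=1\mid X_B}.
\]

Fix a value $w$, and let $V'$ be the indicator of $X_J=w$. By the last display, Fact~\ref{f:split} applies to $Y$, $V'$ and $X_A$. It gives $A'\subseteq A$ such that $(Y,X_{A'})$ is independent of $(V',X_{A\setminus A'})$. Then $(Y,X_{A'})$, $X_{A\setminus A'}$ and $X_{G\setminus A}$ are mutually independent, so $A'=A$ by minimality. Thus $(Y,X_A)$ is independent of the event $X_J=w$ for every $w$, and we may take $J_\tau=J$.
\end{proof}

A \emph{switched restriction} $g$ of $f$ is specified by a set $T$ of at most $t$ non-boolean variables and, for each value $\tau$ of $x_T$, a partial assignment $\rho_\tau$ to the $N$ variables. On input $x$, it reads $\tau=x_T$, overwrites $x$ according to $\rho_\tau$, and applies $f$. Its \emph{support} $S(g)$ consists of $T$ and all variables left unassigned by some $\rho_\tau$. Only variables in $S(g)$ can be included in $g$. The classifier $f$ is itself a switched restriction, and the number of specifications is at most
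\begin{equation}\label{e:count}
2^N(q+1)^{Nq^t}\le\exp\left(2Nq^t\ln(q+1)\right).
\end{equation}

\begin{lemma}\label{l:closure}
For every switched restriction $g$ there is a switched restriction $g'$ such that $\err(g')\le\err(g)$ and $S(g')$ consists of relevant members of $S(g)$.
\end{lemma}
\begin{proof}
Let $I$ be the set of irrelevant variables in $S(g)$. They remain irrelevant in the marginal source on $S(g)$. Apply Lemma~\ref{l:structure} to that source. Its set of non-boolean variables outside $I$, which we call $T'$, has at most $t$ members.

Given $X_{T'}=\tau'$, independence shows that the error of $g$ is an average, over $w$, of the errors obtained by overwriting $x_{J_{\tau'}}$ with $w$. Let $w_{\tau'}$ be the best choice. If $\tau'$ has probability zero, take $J_{\tau'}=I$ and any $w_{\tau'}$. Let $g'$ read $\tau'=x_{T'}$, overwrite $x_{J_{\tau'}}$ with $w_{\tau'}$, and apply $g$. Then $\err(g')\le\err(g)$.

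Every variable on which $g$ switches lies in $T'$ or in $I$. So, after the overwriting, $\tau'$ determines which partial assignment $g$ uses. The two assignments combine into one, which makes $g'$ a switched restriction that switches on $T'$. Its support is contained in $S(g)\setminus I$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{t:upper})]
Let $\theta=\alpha/(N+1)$. The algorithm outputs a switched restriction $g$ minimizing its training error plus $\theta|S(g)|$. By \eqref{e:count} and the Hoeffding bound, with probability at least $1-\delta$ every switched restriction has training error differing from its true error by less than $\theta/2$. Assume that this happens.

Suppose $S(g)$ contained an irrelevant variable. Passing to the $g'$ of Lemma~\ref{l:closure} would raise the training error by less than $\theta$ and lower the penalty by at least $\theta$. This contradicts the choice of $g$. Finally, comparing $g$ with $f$ gives $\err(g)\le\err(f)+\theta N+\theta=\err(f)+\alpha$.
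\end{proof}

Taking $t=0$ shows that no family of boolean sources, however dependent, separates inclusive from exclusive algorithms by more than polynomially many examples.

\section{Lower bound}\label{s:lower}

We now show that on the voting sources the cost is exponential. The algorithm may know everything except the table, including the fact that $Z$ is irrelevant. For $u\ge1$ define
\[
\beta_u=2^{-u}\binom{u}{\lfloor u/2\rfloor},\qquad e_u=\frac12(1-\epsilon)^2(1-\beta_u).
\]
Note that $\beta_1=1/2$ and $\beta_u\le1/\sqrt u$.

\begin{theorem}\label{t:lower}
Fix the parameters \eqref{e:params} and an odd $N>K$, and let $1\le u\le k$.
\begin{itemize}
\item For every algorithm using $m\le2^k$ examples, there is a voting source on which its expected error is at least
\[
e_u\left(1-m2^{-k}\right)\PR{\text{the hypothesis omits at least $u$ variables of $Z$}}.
\]
\item Let $b\ge1$, and take any set of at most $2^b$ classifiers that each omit at least $u$ variables of $Z$. There is a voting source on which all of them have error at least $e_u-\sqrt{b\,2^{-k}}$.
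\end{itemize}
\end{theorem}

The second part applies, for example, to all such classifiers with descriptions shorter than $b$ bits in any fixed language. The proof has two steps. We first reduce to a single color whose key is unknown, and then bound the error on that color.

\subsection{Unseen colors}

For a keyed family, let $\err(f\mid c,v)$ be the error of $f$ conditioned on color $c$, when $h(c)=v$. On the source with table $h$,
\begin{equation}\label{e:average}
\err(f)=\frac1d\sum_c\err(f\mid c,h(c)).
\end{equation}

\begin{lemma}\label{l:unseen}
Let $\nu$ be a distribution on the keys of a keyed family. Let $\mathcal F$ be a set of classifiers such that $\E_{v\sim\nu}\,\err(f\mid c,v)\ge e_*\ge 0$ for all $f\in\mathcal F$ and all colors $c$.
\begin{itemize}
\item For every algorithm using $m\le d$ examples, there is a table for which its expected error is at least $e_*(1-m/d)\,\PR{\text{the hypothesis is in }\mathcal F}$.
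\item For $b\ge1$ and any set of at most $2^b$ members of $\mathcal F$, there is a table for which all of them have error at least $e_*-\sqrt{b/d}$.
\end{itemize}
\end{lemma}
\begin{proof}
Draw the entries of $h$ independently from $\nu$. The training set depends on $h$ only through the entries for the colors it contains. Condition on the training set, those entries, and the algorithm's random choices. This fixes the hypothesis $f$, and at least $d-m$ entries are still distributed according to $\nu$. By \eqref{e:average}, the conditional expected error is at least $e_*(1-m/d)$ if $f\in\mathcal F$. So the first claimed inequality holds on average over $h$, and therefore for some $h$.

For a fixed $f\in\mathcal F$, the terms of \eqref{e:average} are independent. By the Hoeffding bound, $\err(f)<e_*-\sqrt{b/d}$ has probability at most $e^{-2b}$. Since $2^be^{-2b}<1$, a union bound gives the second claim.
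\end{proof}

\subsection{Missing votes}

Let $\mathcal Z$ be the set of vectors in $\{-1,1\}^{N-K}$ whose sum has absolute value at most $L$. Let $\nu$ be the distribution of the sum of a uniform element of $\mathcal Z$.

\begin{lemma}\label{l:missing}
If $f$ omits at least $u$ variables of $Z$, where $1\le u\le k$, then $\E_{v\sim\nu}\,\err(f\mid c,v)\ge e_u$ for every color $c$ of the voting sources.
\end{lemma}
\begin{proof}
Fix $c$ and draw $v\sim\nu$. Then $Y$, $D$ and $Z$ are independent, and $Z$ is uniform on $\mathcal Z$. The nonzero entries of $U$ are uniform subject to having sum $YD-\sum_jZ_j$.

Let $J$ index $u$ omitted variables of $Z$, and let $F$ be the event that $|\sum_{j\notin J}Z_j|\le L-u$. The quantity $|\sum_jZ_j|$ takes the $L/2$ values $1,3,\ldots,L-1$ with nonincreasing probabilities. The event $F$ can fail only if it takes one of the $u$ largest. Hence $\PR{F}\ge1-2u/L\ge1-\epsilon$, and
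\[
\PR{F\text{ and }D=1}\ge(1-\epsilon)^2 .
\]

Condition on $D=1$ and on values of the $Z_j$, $j\notin J$, that satisfy $F$. Every completion of these values lies in $\mathcal Z$, so $Z_J$ consists of $u$ independent fair signs. Let $W$ be their sum. The distribution of the inputs included in $f$ now depends on $(Y,Z_J)$ only through $Y-W$. By unimodality of the binomial coefficients, the total variation distance between $1-W$ and $-1-W$ is
\[
\frac12\sum_i2^{-u}\left|\binom ui-\binom u{i-1}\right|=\beta_u.
\]
So the conditional error of $f$ is at least $(1-\beta_u)/2$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{t:lower})]
Apply Lemma~\ref{l:unseen} to the set $\mathcal F$ of classifiers that omit at least $u$ variables of $Z$. By Lemma~\ref{l:missing} we may take $e_*=e_u$.
\end{proof}

\begin{corollary}\label{c:exclusive}
Suppose that $k$, $\Lambda$ and $N/K$ tend to infinity and that $m=o(2^k)$. On every voting source, the majority vote has error $o(1)$, and a $1-o(1)$ fraction of its variables are irrelevant. In the worst case over these sources,
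\begin{itemize}
\item an algorithm that is $\lambda$-exclusive on all of them has expected error at least $\lambda/2-o(1)$, and
\item an algorithm that always omits some variable of $Z$ has expected error at least $1/4-o(1)$.
\end{itemize}
\end{corollary}
\begin{proof}
The claims about the vote are Theorem~\ref{t:vote}. If a hypothesis omits fewer than $k$ variables of $Z$, then at most a fraction $K/(N-k)$ of its variables are relevant. So a $\lambda$-exclusive algorithm omits at least $k$ with probability at least $\lambda-K/(N-k)$. Theorem~\ref{t:lower} with $u=k$ now gives \eqref{e:intro.lower}, and hence the first item. The second is the case $u=1$.
\end{proof}

For example, if $\Lambda$ and $N/K$ grow like $\ln k$, the corollary covers $m=\exp(cN/\ln^3N)$ for a constant $c>0$. The bound $\lambda/2$ cannot be raised. An algorithm that outputs a constant with probability $\lambda$, and the vote otherwise, is $\lambda$-exclusive and has error at most $\lambda/2+\epsilon$.

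\section{Variations on some assumptions}\label{s:variations}

So far we have required the accurate inclusive classifier to be a vote. Allowing other classifiers gives stronger bounds, which come close to Theorem~\ref{t:upper}.

\subsection{Locally dependent variables}

\citet[Section~6.1]{HL12} relax conditional independence using a graph of degree at most $r$ on the variables. Given the label, each variable must be independent of the collection of its non-neighbors. We call a source with such a graph \emph{$r$-locally dependent}. Their definition also gives the relevant variables a positive edge, which we do not require. The exponential gap already appears at $r=3$.

\begin{theorem}\label{t:product}
Let $w\ge4$ be an even divisor of $K$, let $N\ge K+2$, and let $d=\left(\frac12\binom w{w/2}\right)^{K/w}$. There is a family of $(w-1)$-locally dependent sources, with $K$ three-valued variables and $N-K$ irrelevant boolean variables, on which the product of the nonzero variables has error $0$. Every algorithm that is $\lambda$-exclusive on this family and uses $m\le d$ examples has, on some member, expected error at least
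\[
\frac12\left(\lambda-\frac KN\right)\left(1-\frac md\right).
\]
\end{theorem}

The choice $w=4$ gives $d=3^{K/4}$, and $w=K$ gives $d\ge2^K/\sqrt{8K}$.

\begin{proof}
Split $[K]$ into blocks of size $w$. The patterns are the sets containing half of each block. The color of a pattern records how it splits each block into two halves, but not which half it contains. There are $d$ colors, all of the same size. Take $s=K/2$ and $k=s-1$. The keys are $-1$ and $1$. Let $\mu_v$ be uniform on the sign vectors with product $v$, and $\sigma_{v,y}$ uniform on those with product $vy$. This is a keyed family, so $Z$ is irrelevant. The product of the nonzero variables is $Y$.

When the key of a color is uniform, $Z$ and the nonzero entries of $U$ are independent fair signs whose product is $Y$. A classifier omitting any variable of $Z$ then has error $1/2$ on that color. A $\lambda$-exclusive algorithm omits one with probability at least $\lambda-K/N$. Lemma~\ref{l:unseen} gives the bound.

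For the graph, make each block a clique and join the variables of $Z$ in a path. We show that each variable is independent of $Y$ and its non-neighbors taken together. Once one variable of $Z$ is deleted, the others are fair signs independent of each other and of $(U,Y)$. This handles $Z$.

For $U$, generate the source by drawing the pattern and its signs uniformly, and then computing $Y$. The blocks are then independent. A block affects $(Y,Z)$ only through its split and the product of its signs. Given these two quantities, each variable in the block is $0$ with probability $1/2$. Otherwise it is a fair sign, because the block has another nonzero entry. So it is independent of the two quantities, as required.
\end{proof}

\subsection{Variables with many values}

For large alphabets, Theorem~\ref{t:upper} is tight up to a factor polynomial in $t$ and $\ln q$.

\begin{theorem}\label{t:large}
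Let $0<\epsilon\le1/3$ and $t\ge1$, and let $q$ be odd with $q-1\ge(4t/\epsilon)^2$. There is a family of sources, with $t$ variables taking $q$ values and one irrelevant boolean variable, on which a fixed classifier has error at most $\epsilon$. Suppose that on each of these sources, with probability at least $1/2$, an algorithm outputs a classifier with error at most $1/4$ and no irrelevant variable. Then it uses at least $(q^t/36-\ln4)/\ln(4q^t)$ examples.
\end{theorem}
\begin{proof}
Let $p=q-1$, and use the alphabet $[p]\cup\{*\}$. Put $\chi(x)=(-1)^{x_1+\cdots+x_t}$ for $x\in[p]^t$, and $\chi(x)=0$ if $x$ contains a star. Extend a table $h:[p]^t\to\{-1,1\}$ as follows. For $x$ with $j$ stars, let $H(x)$ be $(-1)^j$ times the sum of $h$ over all ways of replacing the stars by elements of $[p]$. Both $H$ and $\chi$ sum to zero when any one coordinate runs over the alphabet and the others are fixed.

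Draw $U$ with probability proportional to $|H(U)|$, and let $Y=\sign\,H(U)$. Let $Z=Y\chi(U)$ if $U$ has no star, and let $Z$ be a fair sign otherwise. In both cases,
\[
\E\left(Y\,\mathbf 1[U=x,Z=z]\right)=c\,\bigl(H(x)+z\chi(x)\bigr)
\]
for the same constant $c$. So $\E(Y\mid U_B,Z)=0$ for every $B\ne[t]$. Since $Y$ is also a function of $U$, the variable $Z$ is irrelevant.

Let $\zeta$ be $p^{-t}$ times the sum of $|H(x)|$ over the $x$ that contain a star. For a uniformly random table, $\E|H(x)|\le p^{j/2}$ when $x$ has $j$ stars. Hence
\[
\E\,\zeta\le(1+p^{-1/2})^t-1\le2t/\sqrt p\le\epsilon/2 .
\]
Our family consists of the tables with $\zeta\le\epsilon$. By Markov's inequality these are at least half of all tables. For each of them, predicting $Z\chi(U)$, or $1$ if there is a star, has error at most $\epsilon$.

A classifier that omits $Z$ and has error at most $1/4$ disagrees with $h$ on at most a fraction $(1+\zeta)/4\le1/3$ of $[p]^t$. By the Hoeffding bound, a fixed classifier does so for at most a fraction $e^{-p^t/18}$ of all tables. Once its random choices are fixed, an algorithm using $m$ examples has at most $(4q^t)^m$ possible outputs. Its success probability, averaged over the family, is therefore at most $2(4q^t)^me^{-p^t/18}$. This must be at least $1/2$. Since $p^t\ge q^t(1-t/q)\ge q^t/2$, the bound follows.
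\end{proof}

\subsection{Boolean variables and limited computation}

The algorithm of Theorem~\ref{t:upper} uses exhaustive search. We now show that it is unlikely to have an efficient replacement, even for boolean variables. Write $\chi_S(x)=\prod_{i\in S}x_i$. In the problem of \emph{learning parity with noise rate $\eta'$}, one must recover $S\subseteq[n]$ from independent examples $(x,\chi_S(x)\xi)$. Here $x$ is uniform on $\{-1,1\}^n$, and $\xi$ is an independent sign equal to $-1$ with probability $\eta'$. It is a standard assumption that, for constant $\eta'\in(0,1/2)$, no polynomial-time algorithm does this for every $S$ with probability $2/3$ \citep{BFKL93}.

Fix $\eta\in(0,1/2)$, and put $\rho=1-2\eta$ and $N=2n^2$ for $n\ge2$. For each nonempty $R\subseteq[n+2]$ of even size, let $I=[N]\setminus R$. The \emph{parity source} for $R$ is
\begin{equation}\label{e:parity}
\PR{X=x,Y=y}=2^{-N-1}\bigl(1+\rho\,y\,\chi_R(x)\bigr)\bigl(1+\rho\,\chi_I(x)\bigr).
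\end{equation}
Here $X_I$ is independent of $(X_R,Y)$, so its variables are irrelevant. Given $Y$, every proper subset of $X_R$ or of $X_I$ is uniform. Perfect matchings on $R$ and on $I$ therefore show that the source is $1$-locally dependent. The classifier $\chi_{[N]}$ has error $(1-\rho^2)/2\le2\eta$ on every parity source.

\begin{theorem}\label{t:lpn}
Let $\lambda,\kappa\in(0,1]$ be constants. Suppose that a polynomial-time algorithm outputs circuits and, on every parity source with $n$ large enough, is $\lambda$-exclusive with expected error at most $\lambda/2-\kappa$. Then parity with noise rate $\eta'=\eta^2/(\eta^2+(1-\eta)^2)$ can be learned in polynomial time.
\end{theorem}
\begin{proof}
Let $S$ be the unknown set. For one of $E=\{n+1\}$ and $E=\{n+1,n+2\}$, the set $R=S\cup E$ has even size. We try both, stopping any run that exceeds its time bound, and analyze the right choice.

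We first simulate the source. Given a noisy example $((x_1,\ldots,x_n),a)$, draw $x_{n+1},\ldots,x_{N-1}$ uniformly and set $x_N=a\,\chi_E(x)\prod_{i<N}x_i$. Then $\chi_I(x)=\xi$. So $x$ has probability $2^{-N}(1+\rho'\chi_I(x))$, where $\rho'=1-2\eta'=2\rho/(1+\rho^2)$. With probability $(1+\rho^2)/2$, output $(x,\chi_{[N]}(x))$. Otherwise output $(x',-\chi_{[N]}(x'))$ for a uniform $x'$. A pair with $y=\chi_{[N]}(x)$ then has probability $2^{-N-1}(1+\rho\chi_I(x))^2$, and any other pair has probability $2^{-N-1}(1-\rho^2)$. This agrees with \eqref{e:parity}.

Run the algorithm to get a circuit $f$. For large $n$, it omits an irrelevant variable with probability at least $\lambda-|R|/N\ge\lambda-\kappa$. Let $\pi$ be the probability that it does so and also has error at most $1/2-\kappa/4$. Then
\[
\frac\lambda2-\kappa\ge\frac{\lambda-\kappa-\pi}{2}-\frac\kappa4,
\]
so $\pi\ge\kappa/2$. Write $\hat f(B)=2^{-N}\sum_xf(x)\chi_B(x)$. By \eqref{e:parity}, $\E(Yf(X))=\rho\hat f(R)+\rho^2\hat f([N])$. The last term vanishes if $f$ omits a variable. So $\hat f(R)\ge\kappa/2$ with probability at least $\kappa/2$.

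The algorithm of \citet{GL89}, given query access to $f$, runs in time polynomial in $N$ and $1/\kappa$. With probability at least $1/2$, it lists every $B$ with $|\hat f(B)|\ge\kappa/2$. Repeating the whole procedure $O(1/\kappa)$ times yields a list of polynomial length that contains $R$ with probability at least $9/10$. Test $B\cap[n]$ on fresh noisy examples for each listed $B$. The parity $\chi_S$ has correlation $\rho'$ with the labels, and every other parity has correlation $0$. By the Hoeffding bound, polynomially many examples identify $S$ with high probability.
\end{proof}

\section{Conclusions}

In the model of Helmbold and Long, irrelevant variables are kept because they are hard to recognize. We have shown that they can be needed even when they are recognized, and even when they carry no information about the label in any context. A plain vote can then replace exponentially many examples. The exponent is governed by the number of relevant variables with more than two values. When there are none, exclusion is cheap in examples but may be intractable.

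It follows that even exact answers to all conditional independence tests against the label do not show that a variable is safe to discard. Our sources are artificial, and their variables have no individual edge, so we make no claim about how often this happens in practice. We have also not determined the exact base for three-valued variables, which lies between $2$ and $3$.

\appendix
\section{Appendices}

\subsection{Proof of Fact~\ref{f:moments}}

We use interpolation, as is usual when constructing dual polynomials \citep[see][]{BT15}. Let $n=k/2$ and $x_j=(2j-1)\Lambda$ for $j\ge1$. An odd polynomial of degree less than $k$ has the form $p(x)=x\,r(x^2)$ with $\deg r<n$. Interpolating $r$ at $x_1^2,\ldots,x_n^2$ gives
\[
p(1)=\sum_{j=1}^nc_j\,p(x_j),\qquad c_j=\frac1{x_j}\prod_{l\le n,\ l\ne j}\frac{x_l^2-1}{x_l^2-x_j^2}.
\]
Differentiating $\cos(\pi z/2)=\prod_{l\ge1}(1-z^2/(2l-1)^2)$ at $z=2j-1$ shows that
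\[
\prod_{l\ge1,\ l\ne j}\left|1-x_j^2/x_l^2\right|=\frac{\pi(2j-1)}4 .
\]
The factors with $l>n$ are less than $1$, so
\[
|c_j|\le\frac1{x_j}\prod_{l\le n,\ l\ne j}\left|1-x_j^2/x_l^2\right|^{-1}\le\frac4{\pi\Lambda(2j-1)^2}.
\]
Therefore $c=\sum_j|c_j|\le\pi/(2\Lambda)<2/\Lambda$.

Let $D=1$ with probability $1/(1+c)$, and let $D=-\sign(c_j)x_j$ with probability $|c_j|/(1+c)$. Then $D$ is odd, $|D|<k\Lambda$, and $\PR{D=1}\ge1-2/\Lambda$. Also $\E\,p(D)=0$ for every odd $p$ of degree less than $k$. Splitting a polynomial of degree at most $k$ into its even and odd parts finishes the proof. \qed

\subsection{Proof of Fact~\ref{f:design}}

Let $s=2k\Lambda$ and $Q=11\Lambda$, and identify $[22k\Lambda^2]$ with $[s]\times[Q]$. The graph of a word in $[Q]^s$ is a set of size $s$. At most $\binom skQ^{s-k}$ words agree with a given word in $k$ or more places. So a greedy choice finds at least
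\[
Q^k\Big/\binom sk\ge\left(\frac{Qk}{es}\right)^k=\left(\frac{11}{2e}\right)^k\ge2^k
\]
words, any two of which agree in fewer than $k$ places. \qed

\subsection{Proof of Fact~\ref{f:split}}

The factoring step below is the commutator test of \citet{SV10}. Code all the variables by $0$ and $1$. Let $\phi(z,1)=z$ and $\phi(z,0)=1-z$. For $a,b\in\{0,1\}$ define the polynomial
\[
P_{ab}(z)=\E\Bigl(\mathbf 1[V=a,V'=b]\prod_{i=1}^n\phi(z_i,W_i)\Bigr).
\]
If $z\in\{0,\frac12,1\}^n$ and $B=\{i:z_i\ne\frac12\}$, then $P_{ab}(z)=2^{|B|-n}\,\PR{V=a,V'=b,W_B=z_B}$. By hypothesis, $P_{00}P_{11}-P_{01}P_{10}$ vanishes at all these points. It has degree at most $2$ in each variable, so it is the zero polynomial.

Let $P(v,v',z)=\sum_{a,b}\phi(v,a)\phi(v',b)P_{ab}(z)$. Since the matrix $(P_{ab}(z))$ always has rank at most one,
\[
P(v,v',z)\,P(\tfrac12,\tfrac12,z)=P(v,\tfrac12,z)\,P(\tfrac12,v',z).
\]
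All four polynomials are nonzero, as we see by setting every argument to $\frac12$. By unique factorization, each irreducible factor of $P$ divides one of the two polynomials on the right. So none involves both $v$ and $v'$.

Because $P$ has degree at most $1$ in each variable, its irreducible factors involve disjoint sets of variables. Hence $P=P_1(v,z_A)\,P_2(v',z_{[n]\setminus A})$ for some $A$. On arguments in $\{0,1\}$, the polynomial $P$ is the joint probability mass function of $(V,V',W)$, so this factorization gives the claimed independence. \qed

\end{document}
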